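# The Exact Convergence Region of the Newton–Kurchatov Method under ε-Type Conditions on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton–Kurchatov method is studied for a scalar equation $F(x)+G(x)=0$ in which, after normalization, $F'$ lies in $[1,1+\ell]$ and the divided differences of $G$ lie in $[0,k]$. The known sufficient convergence criterion is $\ell+k<1$. We prove that the method converges from all starting pairs, at a linear rate that is uniform over this class, if and only if $\ell<1$ and $k<\kappa(\ell)$. Here $\kappa$ is an explicit algebraic function that decreases from $3+\sqrt3$ to $2.1447\ldots$ Cycles are constructed for all parameters outside the closure of this region. As consequences, we obtain a sharp semilocal criterion for scalar equations and the critical slope ratio $4+\sqrt3$ for the scalar Kurchatov method.

**Keywords:** Newton–Kurchatov method; ε-type conditions; nondifferentiable function; divided differences; semilocal convergence; sharp criterion; cycles

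## 1. Introduction

Many nonlinear equations contain a differentiable term and a term for which only function values are available. Combined methods use the derivative of the first term and a divided difference of the second. Consider the equation

$$H(x)\equiv F(x)+G(x)=0, \tag{1}$$

where $F$ and $G$ are real functions on an open interval $D$, $F$ is differentiable and $G$ is continuous. The Newton–Kurchatov method [1,2] is

$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad A_n=F'(x_n)+G(2x_n-x_{n-1};x_{n-1}),\quad n\ge0, \tag{2}$$

where $G(x;y)=(G(x)-G(y))/(x-y)$ and $x_{-1}\ne x_0$. For linear $F$ it is Kurchatov's method [3]. If an iterate solves Equation (1), we regard the sequence as constant from then on.

Argyros, Shakhno and Yarmola [1], refining [2], studied this method in Banach spaces under ε-type conditions. On an interval $D_0\subseteq D$ these conditions read

$$|A_0^{-1}(F'(x)-F'(x_0))|\le\varepsilon_1^0,\qquad |A_0^{-1}(G(x;y)-G(2x_0-x_{-1};x_{-1}))|\le\varepsilon_2^0, \tag{3}$$

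$$|A_0^{-1}(F'(x)-F'(y))|\le\varepsilon_1,\qquad |A_0^{-1}(G(x;y)-G(u;v))|\le\varepsilon_2, \tag{4}$$

with nonnegative constants. Suppose that $\varepsilon_1^0+\varepsilon_2^0<1$ and set

$$\mu=1-\varepsilon_1^0-\varepsilon_2^0,\qquad \ell=\varepsilon_1/\mu,\qquad k=\varepsilon_2/\mu. \tag{5}$$

Theorem 2 of [1] gives linear convergence if $\ell+k<1$ and the conditions hold on a sufficiently large ball. Related sufficient conditions for nondifferentiable operators are given in [4–6].

In this article, we determine how far the criterion $\ell+k<1$ can be weakened on the real line, which is the setting of the examples in [1]. For $0\le\ell\le1$, let $k=\kappa(\ell)$ be determined by the system

$$k=2(1+s)\big((2-\ell)(1+s)-1\big),\qquad k=\frac{1+2s}{s}-\ell\,\frac{1+2s}{1+s},\qquad s>0. \tag{6}$$

We show that the triangle $\ell+k<1$ can be replaced by

$$\Omega=\{(\ell,k):\ 0\le\ell<1,\ \ 0\le k<\kappa(\ell)\},$$

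and that the method can cycle at every parameter pair outside $\overline\Omega$. Thus, the bound $1$ on $\ell$ cannot be raised, whereas $k$ may exceed $2$ even when $\ell$ is close to $1$. Outside the triangle, a single step can increase the error, so the contraction argument of [1] does not apply. We use a potential that is evaluated when the iterates pass from one side of the solution to the other.

The case $k=0$ is the elementary bound $\sup F'<2\inf F'$ for Newton's method. The closest earlier counterexample known to us is the four-point cycle of the secant method found by Burdakov, Dai and Huang [7] for an increasing function with a bounded slope ratio. Cycles have also been used to delimit the convergence region of the heavy-ball method [8,9]. Sign patterns of scalar secant iterates appear in the local analysis of Potra, Qi and Sun [10]. We know of no earlier determination of the convergence region of Equation (2) for $k>0$.

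## 2. Global and Semilocal Analysis

The iterates do not change if $F$ and $G$ are multiplied by the same nonzero number, or if a linear function is moved from one to the other. We therefore consider the class $\mathcal C(\ell,k)$ of pairs $F,G:\mathbb R\to\mathbb R$ such that

$$1\le F'(x)\le1+\ell,\qquad 0\le G(x;y)\le k\qquad\text{for all }x\ne y.$$

**Theorem 1.** *Assume that:*

- *the pair $(F,G)$ belongs to $\mathcal C(\ell,k)$;*
- *$(\ell,k)\in\Omega$.*

*Then, for all $x_{-1}\ne x_0$, the sequence generated by Equation (2) is well-defined and converges to the unique solution $x^*$ of Equation (1). Moreover, for each $n\ge0$,*

$$|x_n-x^*|\le2.31\,|H(x_0)|,\qquad |x_n-x^*|\le28\,q^n|x_0-x^*|, \tag{7}$$

*where $q<1$ depends only on $\ell$ and $k$.*

The proof rests on five lemmas.

**Lemma 1.** *For $0\le\ell\le1$, Equation (6) has exactly one solution $(s,k)$, and $1/3<s<2/3$. The function $\kappa$ is continuous and decreasing, $\kappa(0)=3+\sqrt3$, and $k=\kappa(\ell)$ satisfies*

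$$3.5-1.4\ell\le k\le4.8-2.5\ell. \tag{8}$$

**Proof.** The first right-hand side in Equation (6) strictly increases with $s$, and the second strictly decreases. Their values are $(40-32\ell)/9<5-1.25\ell$ at $s=1/3$, and $(70-50\ell)/9>3.5-1.4\ell$ at $s=2/3$. This gives existence, uniqueness, continuity and the lower bound. Both right-hand sides decrease with $\ell$, and hence so does $\kappa$. For $\ell=0$ we get $s=(\sqrt3-1)/2$ and $k=3+\sqrt3$.

The system is linear in $(\ell,k)$. With $Q=2s^3+6s^2+4s+1$, its solution is

$$\ell=\frac{(1+s)(1+2s)(2s^2+2s-1)}{sQ},\qquad k=\frac{2(1+s)(1+2s)(1+s-s^2)}{sQ}. \tag{9}$$

The upper bound follows from

$$10sQ\,(4.8-2.5\ell-k)=(6s^2-1)^2+(5s-2)^2(2s+1)+s(8s^2-11s+5)>0.\qquad\square$$

In Lemmas 2–5 we assume that $0\le\ell\le1$, $k=\kappa(\ell)$ and $(F,G)\in\mathcal C(\ell,k)$. Set

$$K=1+\ell+k,\qquad \beta=2-\ell.$$

All slopes of $H$ and all $A_n$ lie in $[1,K]$. We may take $x^*=0$ and $F(0)=G(0)=0$. Define

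$$m(x)=(1+\ell)|x|+|G(x)|,\qquad w(x)=2|x|+\frac{K-2}{k}|G(x)|,\qquad \delta(x)=k|x|-|G(x)|\ge0.$$

Since $0<K-2\le k$ and $w-m=(1-\ell)\delta/k$, we have

$$|x|\le|H(x)|\le m(x)\le w(x)\le\min\{K|x|,\ 2|x|+|G(x)|\}. \tag{10}$$

A *crossing* is a pair $(x_n,x_{n+1})$, $n\ge0$, of iterates with opposite signs. Its *length* is $|x_{n+1}-x_n|$, and its *potential* is

$$P=\frac{(x_{n+1}-x_n)^2}{w(x_n)}.$$

The iterates of one sign between two successive crossings form a *run*. A run is *short* if it has one element and *long* otherwise. Every step is directed toward zero and has length at least $|x_n|/K$. Hence,

$$|x_{n+1}|\le(1-1/K)|x_n|\qquad\text{if }x_nx_{n+1}>0. \tag{11}$$

The class is invariant under reflection, so we may choose the orientation of a crossing or a run. For a crossing $(b,-c)$ with $b,c>0$, denote

$$V=b+c,\qquad \Delta=|G(-c-V)|-|G(-c)|\ge0,$$

$$\hat h=\frac{2V\,m(-c)}{m(-c)+m(b)+(1-\ell)V+\Delta},\qquad \hat P=\frac{\hat h^2}{w(-c)}.$$

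**Lemma 2.** *Every crossing satisfies $\hat P\le\min\{P,V/\beta\}$. If the following run is short and $F'\ge1+\tau$ everywhere, where $\tau\ge0$, then the next crossing has potential at most $(1-\tau/K)^2\hat P$.*

**Proof.** We have $m(b)\ge H(b)\ge V$. Together with Equation (10), this gives

$$Z:=m(b)+(1-\ell)V\ge\max\{w(b),\beta V\}. \tag{12}$$

The first assertion follows from $\hat P\le4V^2m(-c)/(m(-c)+Z)^2\le V^2/Z$.

The divisor $A$ used at $-c$ satisfies

$$(1-\tau/K)A\ge A-\tau\ge1+\frac{G(b)+|G(-c)|+\Delta}{2V}=\frac{m(-c)}{\hat h}.$$

So the next step has length at most $(1-\tau/K)\hat h$. □

Next, consider a long run that is entered by the crossing $(-p,a)$ and left by the crossing $(b,-c)$, where $a>b>0$. Denote

$$h=a+p,\qquad V=b+c,\qquad U=a+c.$$

Let $b+t$ be the iterate before $b$. The run is of *type I* if $V>2t$ and of *type II* otherwise.

**Lemma 3.** *Every long run satisfies $U\ge1.2V$. A run of type II satisfies*

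$$V\le\tfrac23U,\qquad c\le\tfrac35a,\qquad V\le\tfrac{16}{15}a. \tag{13}$$

*For a run of type I, there is $d>0$ such that*

$$V\le U-d,\qquad Kc\le\ell(U-d)+k(U-2d), \tag{14}$$

$$U\le Kd-\frac{d}{h}\Big(kd+\frac{\delta(-p)}2\Big), \tag{15}$$

$$Kc\le\Big(\ell+\frac k2\Big)V+\frac{K-3}2\,\delta(b),\qquad c\le\tfrac23V. \tag{16}$$

*These assertions remain true if $k$ is replaced by any larger number satisfying Equation (8), with $K$ and $\delta$ changed accordingly.*

**Proof.** The only property of $k$ that we use is Equation (8). Set $z=b-t$ and $\sigma=G(b+t)-G(z)\ge0$. The steps from $b$ and from $b+t$ give

$$H(b)\ge V\Big(1+\frac{\sigma}{2t}\Big),\qquad Kt\ge H(b+t)\ge V+t. \tag{17}$$

Thus $t\ge V/(K-1)\ge V/5$, and $U\ge V+t\ge1.2V$.

*Type II.* Here $U\ge V+t\ge3V/2$. Set $r=\min\{b,t\}$ and $\sigma'=G(b)-G(b-r)\le\min\{\sigma,kr\}$. By Equation (17),

$$V\le(1+\ell)b+k(b-r)+\sigma'\Big(1-\frac V{2t}\Big)\le Kb-\frac{krV}{2t}.$$

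If $r=t$, then $V\le2b$, because $K\le2+k$. Hence $c\le V/2\le\min\{b,t\}\le a/2$.

If $r=b$, then $V\le Kbt/(t+kb/2)$. This is at most $b+\frac35(b+t)$ provided that

$$(5\ell+3.5k-3)\,bt\le4kb^2+3t^2.$$

That inequality holds because $5\ell+3.5k-3\le6.6+1.5k\le\sqrt{48k}$ for $2\le k\le4.8$. So $c\le\frac35a$ in both cases, and Equation (13) follows.

*Type I.* Now Equation (17) gives

$$V+\sigma\le H(b)\le(1+\ell)b+k\max\{z,0\}+\sigma.$$

If $z\le0$, then $V\le2b\le2t$, which is excluded. Therefore $z>0$ and $c\le\ell b+kz$. Set

$$d_0=a-b-t\ge0,\qquad d=\frac{a-z}2=t+\frac{d_0}2.$$

Since $b\le a-d$ and $z=a-2d$, we obtain Equation (14).

Equation (15) says that $U\le\Lambda d$, where

$$\Lambda=1+\ell+\frac k2+\frac{|G(-p)|+kz}{2h}.$$

Let $t_0<h$ be the length of the step from $a$. Its divided difference has the nodes $-p$ and $a+h$. Using $H(b)\ge V+\sigma$ and $G(a+h)\le G(a)+kh$, we get

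$$U+G(a)-G(z)\le H(a)\le t_0\Lambda+\frac{t_0}{2h}\big(G(a)-G(z)\big).$$

Hence $U\le t_0\Lambda$. If $d_0\le2t$, then $t_0\le\max\{t,d_0\}\le d$, as required.

Suppose that $d_0>2t$. The run then has at least three elements. Let $t_1\le d_0$ be the length of the step arriving at $b+t$. From $Kt_1\ge H(b+t)>3t$ we get $t<2t_1$. The step from $b+t$ uses the nodes $b+t\pm t_1$, so

$$V+t+\sigma\le H(b+t)\le t\Big(1+\ell+\frac{kt_1+\sigma+k\max\{t_1-2t,0\}}{2t_1}\Big)\le\Big(1+\ell+\frac k2\Big)t+\sigma+\frac{kt_1}{16}.$$

Equation (8) implies $3k\ge8(1-\ell)$. Consequently,

$$U=V+t+d_0\le\Big(1+\ell+\frac k2\Big)t+\Big(1+\frac k{16}\Big)d_0\le\Big(1+\ell+\frac k2\Big)d\le\Lambda d.$$

Finally, we insert $\sigma\ge kt-\delta(b)$ and $H(b)\le Kb-\delta(b)$ into Equation (17). With $V/t\le K-1$, this gives the first part of Equation (16). From $c\le\ell b+k(b-t)$ we also get

$$Kc\le(K-1)V-kt\le\Big(K-1-\frac k{K-1}\Big)V\le\tfrac23KV,$$

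because $(K-1)(K-3)\le(k+\ell)(2.8-1.5\ell)\le3k$. □

The next lemma is the only one that needs the exact value of $\kappa(\ell)$.

**Lemma 4.** *The number $\hat P$ of the crossing that leaves a long run does not exceed the potential of the crossing that enters it.*

**Proof.** With $s$ from Equation (6), set

$$U_*=1+2s,\qquad V_*=1+s,\qquad A_*=\beta V_*,\qquad c_*=A_*U_*/K.$$

Equation (6) gives

$$A_*=1+\frac k{2V_*},\qquad U_*=Ks-\frac{ks^2}{U_*},\qquad Kc_*=\ell V_*+k. \tag{18}$$

It also gives $ks=U_*(1-\ell s/V_*)\ge(1-\ell)V_*$. Equivalently,

$$\frac{K-2}k\ge\frac1{V_*},\qquad K\ge2A_*. \tag{19}$$

Scaling the argument and the values of $F$ and $G$ by one positive factor preserves the class. So we may assume that $U=U_*$.

We first find $u\ge0$ such that

$$5u\le\max\{p-c,0\},\qquad V\le V_*+u,\qquad Kc\le\ell(V_*+u)+k(1+2u). \tag{20}$$

For type II, take $u=0$. Indeed, $V\le\frac23U_*\le V_*$ and $c\le\frac38U_*\le c_*$. The last inequality holds because

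$$8A_*-3K=\beta(3+8V_*-6V_*^2)+6V_*-9,$$

and for $1\le\beta\le2$ the right-hand side is concave in $V_*$ and positive at $V_*=1$ and $V_*=5/3$.

For type I, take $u=\max\{s-d,0\}$. Equation (14) gives the last two inequalities in Equation (20). If $u>0$, then Equations (15) and (18) yield

$$\frac{ku}U\le u\Big(K-\frac{k(s+d)}U\Big)\le\frac{kd^2(p-c)}{Uh}.$$

Thus $p>c$, $h>U$ and $p-c\ge uU/s^2\ge5u$, since $s<2/3$.

Write $m=m(-c)$, $g_\xi=|G(-\xi)|$ and $w_\xi=w(-\xi)$. We must prove that $T(p)\le h$, where

$$T(\xi)=\hat h\sqrt{\frac{w_\xi}{w_c}}\le\hat h\,\frac{w_c+w_\xi}{2w_c}. \tag{21}$$

By Equation (12), $\hat h\le2Vm/(m+\beta V+\Delta)$. There are three cases.

*Case 1: $p=c-r$ with $r\ge0$.* Then $u=0$, $V\le V_*$, $c\le c_*$ and $h=U_*-r$. If $\hat h/w_c\le1/A_*$, then Equations (10), (19) and (21) give

$$T(p)\le\frac{K(2c-r)}{2A_*}\le U_*-r.$$

Otherwise, Equations (19) and (21) give

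$$T(p)\le\hat h-\frac{w_c-w_p}{2A_*}\le\hat h-\frac r{A_*}-\frac{g_c-g_p}{2A_*V_*}.$$

The concave function $2V_*m/(m+A_*)$ lies below its tangent at $m=Kc_*$. Hence,

$$\hat h\le\frac{2V_*m}{m+A_*}\le U_*+\frac{m-Kc_*}{2A_*V_*}\le U_*+\frac{g_c-kc}{2A_*V_*}.$$

Since $g_p\le kp$, we conclude that

$$T(p)\le U_*-\frac r{A_*}\Big(1+\frac k{2V_*}\Big)=U_*-r.$$

*Case 2: $p=c+r$ with $0<r\le V$.* For every $r\in[0,V]$ we have $0\le w_{c+r}-w_c\le2r+\Delta$. Since $w_c\ge m$, Equation (21) gives

$$T(c+r)\le2V\,\frac{m+r+\Delta/2}{m+\beta V+\Delta}\le\max\Big\{V,\ 2V\,\frac{m+r}{m+\beta V}\Big\}. \tag{22}$$

The first entry of the maximum is less than $h=U+r$. The second is nondecreasing in $V$, and also in $m$ because $r\le\beta V$. Set $\bar V=V_*+u$ and $y=1+2u$, so that $U=2\bar V-y$. By Equation (20), it suffices to prove

$$2\bar V\,\frac{\ell\bar V+ky+r}{2\bar V+ky}\le U+r,\qquad\text{that is,}\qquad 2\ell\bar V^2+ky^2-2\bar VU\le kry.$$

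By Equation (6), the left-hand side of the last inequality vanishes at $u=0$. It therefore equals

$$2\ell u(2V_*+u)+4ku(1+u)-2uU_*\le(2+4k)u(1+u)\le5kuy\le kry.$$

*Case 3: $p=c+V+r$ with $r>0$.* The derivation of Equation (22) did not involve $p$, and it gives $T(c+V)\le2V$. The slopes of $w_\xi$ are at most $K$, and $K\le4.3\beta$ by Equation (8). Using Lemmas 2 and 3, we obtain

$$T(p)^2=\hat Pw_p\le4V^2+Kr\hat P\le4V^2+4.3Vr\le(2.2V+r)^2\le(U+V+r)^2=h^2.\qquad\square$$

**Lemma 5.** *Let a crossing with potential $P$ be followed by one or more consecutive long runs. Let $V_i$ be the length of the crossing that leaves the $i$th of them. Then*

$$V_i\le2.31\,(15/16)^{i-1}P\quad\text{for }i\ge1,\qquad V_i\le\beta P\quad\text{for }i\ge2.$$

**Proof.** In this proof, we apply Lemma 3 with the enlarged values $k=4.8-2.5\ell$ and $K=5.8-1.5\ell$. The potential is not changed, and $w(x)\le K|x|$ still holds. Set

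$$\alpha=\frac{2+\ell}{30},\qquad \chi=\frac K4+\alpha=\frac{182-41\ell}{120},\qquad \rho=0.86-0.14\ell.$$

Then $\chi\ge1.175$ and $\chi^2<2.31$. Also $\rho\chi^2\le\beta$, because $\rho\chi^2$ is convex in $\ell$ and the inequality holds at $\ell=0$ and $\ell=1$.

For a long run, define $L=Ka/4+\alpha h$. Define $S=V$ for type I and $S=\frac{16}{15}a$ for type II. We claim that $V\le S\le L$. For type II, this follows from Equation (13) and $L\ge\chi a$. For type I, Equations (14) and (15) give

$$V\le(K-1)d-\frac dh\Big(kd+\frac{\delta(-p)}2\Big),\qquad V\le Ka-(K+k)d. \tag{23}$$

We add these inequalities with the weights $3/4$ and $1/4$, omit $\delta(-p)$ and maximize over $d$. This yields

$$V\le\frac{Ka}4+\frac{(3.8-0.5\ell)^2}{48k}\,h\le L.$$

The last inequality holds because $48k\alpha-(3.8-0.5\ell)^2$ is concave in $\ell$ and positive at $0$ and $1$. For the first run, we also have

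$$L_1=\chi h-\frac{Kp}4\le\frac{\chi^2h^2}{Kp}\le\chi^2P. \tag{24}$$

Now we compare successive runs. Notice that $a_{i+1}=c_i$ and $h_{i+1}=V_i$. If run $i$ is of type II, then

$$S_{i+1}\le L_{i+1}\le\big(0.6\chi+\tfrac7{15}\alpha\big)a_i\le0.65\chi a_i\le\min\big\{\tfrac{15}{16}S_i,\ \rho L_i\big\}.$$

If run $i$ is of type I, we claim that $S_{i+1}\le\rho S_i$. When run $i+1$ is of type II, this follows from Equation (16) and $\frac{16}{15}\cdot\frac23<0.72$.

Let both runs be of type I. Scale so that $V_i=1$, and suppose that $V_{i+1}>\rho$. Let $\delta$ be the value of $\delta(\cdot)$ at the last element of run $i$, and let $d$ belong to run $i+1$. Equations (16) and (23) give

$$\rho+(K+k)d<\ell+\frac k2+\frac{K-3}2\,\delta,\qquad \rho<d\Big(K-1-kd-\frac\delta2\Big).$$

Eliminating $\delta$, we get $(K-3)\rho<N_1d-N_2d^2\le N_1^2/(4N_2)$, where

$$N_1=(K-1)(K-3)+\ell+k/2-\rho=14.98-11.51\ell+2.25\ell^2,$$

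$$N_2=k(K-3)+K+k=24.04-18.2\ell+3.75\ell^2.$$

This is impossible, since

$$\begin{aligned}4\rho(K-3)N_2-N_1^2&=7.15288+7.79608\ell-21.1269\ell^2+11.277\ell^3-1.9125\ell^4\\&\ge11\ell(1-\ell)^2+7-4\ell-2\ell^4>0.\end{aligned}$$

Thus, in all cases, $S_{i+1}\le\frac{15}{16}S_i$ and $S_2\le\rho L_1$. Both assertions now follow from Equation (24). □

**Proof of Theorem 1.** The slopes of $H$ and the numbers $A_n$ are at least $1$. So $x^*$ exists and is unique, and the sequence is well-defined.

By the continuity of $\kappa$, there is $\tau>0$ such that $\ell'=(1+\tau)(1+\ell)-1\le1$ and $(1+\tau)k\le\kappa(\ell')$. We multiply $F$ and $G$ by $1+\tau$. The new pair belongs to $\mathcal C(\ell',\kappa(\ell'))$ and satisfies $F'\ge1+\tau$. We apply the lemmas to this pair.

Mark the first crossing and every crossing that leaves a short run. Let $P_1,P_2,\ldots$ be the potentials of the marked crossings. Two successive marked crossings are separated by $N\ge0$ long runs followed by one short run. The crossing that enters this short run satisfies $\hat P\le P_j$, where $P_j$ belongs to the earlier marked crossing. This follows from Lemma 2 if $N=0$, from Lemma 4 if $N=1$, and from Lemmas 2 and 5 if $N\ge2$. Hence, by Lemma 2,

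$$P_{j+1}\le(1-\tau/K)^2P_j. \tag{25}$$

The first crossing $(x_n,x_{n+1})$ has length at most $|H(x_n)|\le w(x_n)$. So $P_1\le|H(x_n)|\le|H(x_0)|$. A marked crossing $(-p,a)$ satisfies $a\le(a+p)^2/(4p)\le KP_j/4$. The end points of the other crossings are bounded by Lemma 5. Together with Equation (11), this gives

$$|x_n|\le2.31|H(x_0)|\le14|x_0|,\qquad n\ge0. \tag{26}$$

Since $\tau$ can be arbitrarily small, the first estimate in Equation (7) holds for the original pair.

Now fix $\tau$, and suppose that $|x_n|>|x_0|/28$ for $0\le n\le M$. Among these iterates, Equation (25) bounds the number of marked crossings. Lemma 5 bounds the number of consecutive long runs, and Equations (11) and (26) bound the number of consecutive iterates of one sign. These bounds depend only on $\ell$ and $k$. Therefore $M<M_0$ for some integer $M_0=M_0(\ell,k)$.

So there is $j\le M_0$ with $|x_j|\le|x_0|/28$. Applying Equation (26) to the starting pair $(x_{j-1},x_j)$, we get $|x_n|\le|x_0|/2$ for all $n\ge M_0$. Repetition gives the second estimate in Equation (7) with $q=2^{-1/M_0}$. □

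Next, we return to the ε-type conditions. Denote $B(x_0,R)=(x_0-R,x_0+R)$.

**Corollary 1.** *Let $F$ and $G$ be real functions on $D$ as in Equation (1). Assume that:*

- *$A_0\ne0$, $|A_0^{-1}H(x_0)|\le\eta$ and $0<|x_0-x_{-1}|\le R$;*
- *Equations (3) and (4) hold on $D_0=B(x_0,2R)\subseteq D$;*
- *the numbers in Equation (5) satisfy $\mu>0$, $(\ell,k)\in\Omega$ and $R\ge4\eta/\mu$.*

*Then, the iterates $x_n$, $n\ge0$, are well-defined, lie in $B(x_0,R)$ and converge to the only solution $x^*$ of Equation (1) in $D_0$. Moreover, $|x_n-x^*|\le28q^n\eta/\mu$, with $q$ from Theorem 1.*

**Proof.** Let $f$ and $g$ be the infima of $A_0^{-1}F'$ and $A_0^{-1}G(\cdot;\cdot)$ on $D_0$. Equation (3) gives $f+g\ge\mu$. Set

$$\tilde F(x)=\frac{A_0^{-1}F(x)+gx}{f+g},\qquad \tilde G(x)=\frac{A_0^{-1}G(x)-gx}{f+g}\qquad\text{for }|x-x_0|\le1.99R.$$

Extend $\tilde F$ to $\mathbb R$ by its tangent lines, and $\tilde G$ by constants. The resulting pair belongs to $\mathcal C(\ell,k)$, and its residual at $x_0$ is at most $\eta/\mu\le R/4$.

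By Theorem 1, its root and iterates satisfy $|x_0-x^*|\le\eta/\mu$ and $|x_n-x^*|\le2.31R/4$. Hence $|x_n-x_0|<R$ and $|2x_n-x_{n-1}-x_0|\le7.93R/4<1.99R$. The extension is never used, so these are the iterates of the original problem. Uniqueness follows from the strict monotonicity of $H$ on $D_0$. □

## 3. Sharpness of the Criterion

**Theorem 2.** *Let $\ell,k\ge0$ and $(\ell,k)\notin\Omega$. Then, there are no constants $C$ and $q<1$ for which $|x_n-x^*|\le Cq^n|x_0-x^*|$ holds for all pairs in $\mathcal C(\ell,k)$ and all starting points. If, in addition, $(\ell,k)\notin\overline\Omega$ or $\ell=0$, then:*

- *for some pair in $\mathcal C(\ell,k)$ the method has a cycle, of period three if $\ell\le1$ and of period two if $\ell>1$;*
- *for $\ell>0$, this pair can be chosen infinitely differentiable and such that the cycle attracts an open set of starting pairs;*
- *the method fails to converge for some problem that satisfies Equations (3) and (4) on $\mathbb R$, with $\mu>0$ and with the given values of $\ell$ and $k$ in Equation (5).*

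**Proof.** We begin with a model on the curve $k=\kappa(\ell)$, $0\le\ell\le1$. In the notation of Lemma 4, set

$$z=\frac{1-\ell s}K,\qquad b=z+s,\qquad a=z+2s,\qquad c=1-z.$$

Then $0<z<1$ and $c=\ell b+kz=c_*$. Let $F_0(x)=x+\ell\min\{x,b\}$. Let $G_0$ be the continuous function with $G_0(0)=0$ that has slope $k$ on $(-c,z)\cup(a,\infty)$ and slope $0$ elsewhere.

In place of $F'$, assign the number $1+\ell$ to the point $a$ and the number $1$ to the points $b$ and $-c$. By Equation (18), the recursion runs through the cycle in Table 1.

**Table 1.** The critical cycle.

| $x_{n-1}$ | $x_n$ | $F_0(x_n)+G_0(x_n)$ | Assigned derivative | $G_0(2x_n-x_{n-1};x_{n-1})$ | $A_n$ | $x_{n+1}$ |
|---|---|---|---|---|---|---|
| $-c$ | $a$ | $U_*$ | $1+\ell$ | $kV_*/U_*$ | $U_*/s$ | $b$ |
| $a$ | $b$ | $V_*$ | $1$ | $0$ | $1$ | $-c$ |
| $b$ | $-c$ | $-A_*U_*$ | $1$ | $k/(2V_*)$ | $A_*$ | $a$ |

For $\ell=0$, the assigned numbers are the true derivatives. This gives a cycle for every $k\ge\kappa(0)$.

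For $\ell>0$, we use the following interpolation fact. Prescribe values and first and second derivatives at finitely many nodes. Suppose that the first derivatives and the slopes of the chords between neighboring nodes lie in an open interval $J$. Then some $C^\infty$ function has these data and has its derivative in $J$ everywhere. To construct it, take the derivative to be the prescribed affine function very near each node. Between the nodes, pass smoothly to a constant close to the chord slope, chosen to give the correct integral.

*Cycles.* Let $0<\ell\le1$ and $k>\kappa(\ell)$. Take the model for a number $\ell'<\ell$ with $\kappa(\ell')<k$. Replace it by

$$\big((1+2\tau)F_0(x)-\tau x,\ \ (1+2\tau)G_0(x)+\tau x\big),$$

and transform the assigned derivatives in the same way. The cycle is unchanged. For small $\tau>0$, the slopes and assigned derivatives of the first function lie in $(1,1+\ell)$, and the slopes of the second lie in $(0,k)$. Interpolation at the six distinct nodes $a$, $b$, $-c$, $z$, $-c-V_*$ and $a+U_*$ gives a smooth pair in $\mathcal C(\ell,k)$ with this cycle.

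For $\ell>1$, take $G=0$ and $1<\nu<(1+\ell)/2$. Interpolate

$$F(\pm1)=\pm2\nu,\qquad F'(\pm1)=\nu,\qquad F(3)=4\nu,\qquad F'(3)=2\nu.$$

The iterates from $x_0=3$ are $3,1,-1,1,-1,\ldots$

*Attraction.* In the interpolation, choose $G'$ at both nodes of each divided difference of the cycle to be equal to that divided difference. Then both partial derivatives of $G(\cdot;\cdot)$ vanish there. For $G=0$ this is automatic. Along the cycle, we have

$$\frac{\partial x_{n+1}}{\partial x_{n-1}}=0,\qquad \frac{\partial x_{n+1}}{\partial x_n}=1-\frac{H'(x_n)}{A_n}+\frac{H(x_n)F''(x_n)}{A_n^2}.$$

Choose $F''(x_n)$ so that the second expression also vanishes. The return map of the cycle then has zero Jacobian, so the cycle attracts an open set.

*The ε-type conditions.* Enlarging $\varepsilon_2$ does not change $\mu$. So for $\ell\le1$ we may assume that $k$ is close to $\kappa(\ell)$, and equal to it if $\ell=0$. Start at $(x_{-1},x_0)=(-c,a)$, with $\ell'$ close to $\ell$ and $\tau$ small. Since $V_*/U_*>1/2$, Table 1 gives

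$$F'(x_0)\ge1+\ell/2,\qquad G(2x_0-x_{-1};x_{-1})\ge k/2.$$

Therefore, Equations (3) and (4) hold with

$$\varepsilon_1^0=\frac{F'(x_0)-1}{A_0},\quad \varepsilon_2^0=\frac{G(2x_0-x_{-1};x_{-1})}{A_0},\quad \varepsilon_1=\frac\ell{A_0},\quad \varepsilon_2=\frac k{A_0},\quad \mu=\frac1{A_0}.$$

For $\ell>1$, the same constants are valid with $G=0$, $x_0=3$ and $2\nu\ge1+\ell/2$.

*The boundary.* It remains to exclude a uniform estimate when $\ell>0$ and either $k=\kappa(\ell)$ or $\ell=1$. In the first case, use the model of Table 1. In the second, use $F_0(x)=2x$, $G_0=0$ and the cycle $\pm1$ with assigned derivative $1$.

Replace $F_0(x)$ by $(1-\tau)F_0(x)+\tau(1+\ell/2)x$, and transform the assigned derivatives in the same way. Run the recursion, using these numbers in cyclic order in place of $F'(x_n)$. For each fixed $M$, its first $M$ terms tend to those of the cycle as $\tau\to0$. Interpolation at these terms and at $0$ makes them true iterates for a pair in $\mathcal C(\ell,k)$ with root $0$. Since $M$ is arbitrary, no uniform estimate is possible. □

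Taking $F$ linear in Theorems 1 and 2, we obtain the following result.

**Corollary 2.** *Let $0<\lambda_1\le\lambda_2$. Kurchatov's method converges from every pair of distinct starting points, for every $H:\mathbb R\to\mathbb R$ with divided differences in $[\lambda_1,\lambda_2]$, if and only if $\lambda_2/\lambda_1<4+\sqrt3$.*

**Remark 1.** *The comparison with [1] is as follows.*

1. *For scalar equations, the criterion $\ell+k<1$ is weakened to $(\ell,k)\in\Omega$. For Kurchatov's method, the admissible slope ratio rises from $2$ to $4+\sqrt3$.*
2. *The radius required in [1] exceeds $\eta/(1-\ell-k)$ and is unbounded as $\ell+k\to1$. The radius $4\eta/\mu$ serves the whole of $\Omega$, although it is the larger one when $\ell+k$ is small.*
3. *Since $\mathbb R$ is a Banach space, no criterion in terms of $\ell$ and $k$ that is valid in all Banach spaces can admit a point outside $\overline\Omega$.*

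*The proof of Theorem 1 uses the order of the real line, and we make no convergence claim for systems. At boundary points with $\ell>0$, we have excluded a uniform linear rate but have not decided whether each individual sequence converges.*

## 4. Numerical Results

Table 2 compares the two criteria. Its entries follow from Equation (9). For $\ell=1$, Equation (6) reduces to $k^4=8k+4$.

**Table 2.** Upper limits for $k$.

| $s$ | $\ell$ | Limit $1-\ell$ from [1] | Exact limit $\kappa(\ell)$ |
|---|---|---|---|
| $0.366\ldots$ | 0 | 1 | 4.732 |
| 0.40 | 0.205 | 0.795 | 4.236 |
| 0.45 | 0.445 | 0.555 | 3.639 |
| 0.50 | 0.632 | 0.368 | 3.158 |
| 0.60 | 0.901 | 0.099 | 2.428 |
| $0.649\ldots$ | 1 | 0 | 2.145 |

Let

$$F(x)=\frac{5x+\sin x}4,\qquad G(x)=3\max\{x,0\}.$$

The solution $x^*=0$ lies at the kink of $G$. On any open interval containing it, $\varepsilon_2\ge3/A_0$ and $\mu\le3/(2A_0)$. So the criterion of [1] fails for every starting pair and every such interval. On the other hand, the pair belongs to $\mathcal C(1/2,3)$, and $\kappa(1/2)\ge\kappa(12/19)=60/19>3$. By Theorem 1, the method converges from all starting pairs.

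Finally, the model of Table 1 for $\ell=0$ becomes, after scaling,

$$H(x)=x+(3+\sqrt3)\Big(\min\big\{\max\{x,-3-\sqrt3\},1\big\}+\max\{x-3\sqrt3,0\}\Big).$$

Its slopes are $1$ and $4+\sqrt3$. Kurchatov's method has the cycle

$$3\sqrt3\ \to\ \frac{1+3\sqrt3}2\ \to\ -3-\sqrt3\ \to\ 3\sqrt3,$$

with the divisors $3+\sqrt3$, $1$ and $1+\sqrt3$, respectively. So the critical ratio in Corollary 2 is attained.

## References

1. Argyros, I.K.; Shakhno, S.; Yarmola, H. Improving convergence analysis of the Newton–Kurchatov method under weak conditions. *Computation* **2020**, *8*, 8.
2. Shakhno, S.M.; Yarmola, H.P. Convergence of the Newton–Kurchatov method under weak conditions. *J. Math. Sci.* **2019**, *243*, 1–10.
3. Kurchatov, V.A. On a method of linear interpolation for the solution of functional equations. *Dokl. Akad. Nauk SSSR* **1971**, *198*, 524–526.
4. Hernández, M.A.; Rubio, M.J. A uniparametric family of iterative processes for solving nondifferentiable equations. *J. Math. Anal. Appl.* **2002**, *275*, 821–834.
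5. Hernández-Verón, M.A.; Rubio, M.J. On the local convergence of a Newton–Kurchatov-type method for non-differentiable operators. *Appl. Math. Comput.* **2017**, *304*, 1–9.
6. Yadav, S.; Singh, S.; Badoni, R.P.; Kumar, A.; Singh, M. Semilocal convergence of Chebyshev Kurchatov type methods for non-differentiable operators. *Comput. Math. Appl.* **2024**, *170*, 275–281.
7. Burdakov, O.; Dai, Y.-H.; Huang, N. Stabilized Barzilai–Borwein method. *J. Comput. Math.* **2019**, *37*, 916–936.
8. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
9. Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. *arXiv* **2023**, arXiv:2307.11291.
10. Potra, F.A.; Qi, L.; Sun, D. Secant methods for semismooth equations. *Numer. Math.* **1998**, *80*, 305–324.
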